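# How Much Can the Attention Map Certify? Matching Bounds on the Local Lipschitz Constant of Self-Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yudin, Kudriashov, Gaponov and Rakhuba bound the Jacobian of self-attention using the attention map $P$ and norms of the input and weights. We determine how far bounds of this kind can be improved. Suppose the tokens have norm at most $1$ and the input has squared spectral norm at most $r$. For every attention map, the best possible coefficient of the query–key norm is governed by the $r\times r$ submatrices of the entrywise product $P\circ(1-P)$. Our upper and lower bounds differ by a factor $O(\sqrt{d/\log d})$ in the head dimension $d$, whatever the sequence length and embedding dimension. An explicit head on the Boolean cube shows that this factor is sharp. For bounds that maximize a statistic over attention rows, we find the optimum up to an absolute constant. It replaces the largest singular value of the softmax Jacobian by the root mean square of the $r$ largest.

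## 1 Introduction

This paper studies how large the Jacobian of dot-product self-attention can be when its attention map is known. Yudin et al. [1] give two upper bounds. The first uses the attention map and the spectral norm of the input, and can grow linearly with the sequence length $N$. The second uses the token radius and grows like $\sqrt N$, but ignores the attention map. We ask for the best bound that uses all three pieces of information.

Our contributions are the following.

- We introduce a statistic $\Gamma_r(P)$ of the attention map and bound the Jacobian by it (Theorem 1). For **every** attention map, we construct a head with exactly that map which gives a corresponding lower bound (Theorem 2). The bounds match up to constants when the head dimension is bounded, or when $N/r$ is bounded.
- In general they differ by $O(\sqrt{d/\log d})$, and we show that this order is attained (Theorem 3).
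- We find the optimal row-wise bound in every dimension (Theorem 4 and Corollary 2). We also give a simple bound that is never larger than either bound of [1].
- We derive the corresponding limits for query gradients and for the JaSMin regularizer of [1] (Sections 6 and 7).

## 2 Related Work

Kim et al. [2] computed the self-attention Jacobian and showed that it is unbounded. Castin et al. [3] proved an $O(\sqrt N)$ bound for bounded tokens. Their lower bounds come from particular inputs, so they do not say what is possible at a prescribed attention map.

The closest work is [1]. Later, Emadi [4] computed the $\ell_\infty\to\ell_1$ norm of the softmax Jacobian and obtained a distribution-dependent bound in a maximum-over-tokens norm. That statistic is within a factor $2$ of our row term $K_N$. In the Euclidean norm considered here, a second term arises from queries sharing keys. Chen et al. [5] capture this effect for a single key, bounding its gradient by its column mass. Havens et al. [6] and Ataei [7] certify finite perturbations using the full input and weights, which is more information than our bounds use.

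The proofs draw on standard tools. Gaussian threshold rounding comes from graph algorithms [9], and our use of it is close in spirit to rounding for the spectral profile [10]. The sorted-block argument in Lemma 2 comes from compressed sensing [11]. The noisy cube is the standard example of a graph with large eigenvalues whose small sets expand [12].

## 3 Notation and Background

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A *head* of head dimension $d$ is a triple $(X,A,W)$. Here $X\in\mathbb R^{N\times D}$ has rows $x_i$, with $N\ge2$, and $W=W^V\in\mathbb R^{D\times d}$. The matrix $A=W^Q(W^K)^\top/\sqrt d$ is any $D\times D$ matrix of rank at most $d$. With row-wise softmax,
$$P=\mathrm{sm}(XAX^\top),\qquad \mathrm{Attn}(X)=PXW .$$

For a probability vector $p$, let $\mathcal M(p)=\mathrm{diag}(p)-pp^\top$, with eigenvalues $\sigma_1(p)\ge\dots\ge\sigma_N(p)=0$. Let $P_i$ be row $i$ of $P$ and put $M_i=\mathcal M(P_i)$. The Jacobian $\mathcal J$ at $X$ acts on a perturbation $\Delta$ with rows $\delta_i$ by [2]
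$$(\mathcal J\Delta)_i=W^\top\Big(\sum_jP_{ij}\delta_j+X^\top M_iXA^\top\delta_i+X^\top M_i\Delta A^\top x_i\Big).\tag{1}$$
We call the summands the *value*, *query* and *key* terms. The norm $\|\mathcal J\|$ is induced by the Frobenius norm.

Replacing $(X,A)$ by $(X/R,R^2A)$ changes neither $P$ nor $\mathcal J$. We therefore normalize the token radius to $1$. For radius $R$, read $R^2\|A\|$ for $\|A\|$ and $\|X\|/R$ for $\|X\|$.

**Definition 1.** For an integer $1\le r\le N$, a head is *$r$-bounded* if $\max_i\|x_i\|\le1$ and $\|X\|^2\le r$.

Taking $r=N$ constrains only the token radius, and taking $r=1$ constrains only the spectral norm. Tokens of norm exactly $1$ require $r\ge N/D$. In this notation, Theorem 3 and Proposition 1 of [1] state that
$$\|\mathcal J\|\le\|W\|\big(\|P\|+2t\|A\|\big),\qquad t:=\|X\|^2\max_i\sigma_1(P_i),\tag{2}$$
$$\|\mathcal J\|\le\|W\|\sqrt N\,\big(1+2\|A\|\big).\tag{3}$$
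The latter improves the constant in [3].

**Definition 2.** Let $L_d(P,r,a)$ be the supremum of $\|\mathcal J\|$ over $r$-bounded heads of head dimension $d$, in any embedding dimension, with attention map $P$, $\|A\|\le a$ and $\|W\|\le1$.

Thus $L_d$ is the best bound that can be deduced from these data.

## 4 The softmax Jacobian on bounded vectors

For an $r$-bounded head and a unit vector $e$, the vector $Xe$ lies in
$$\mathcal C_r=\{u\in\mathbb R^N:\ \|u\|_\infty\le1,\ \|u\|^2\le r\}.$$
Bound (2) uses only the second constraint. Using both brings in the $r$ largest singular values.

Write $p_{(k)}$ for the $k$-th largest entry of $p$. Theorem 2 of [1] refines classical interlacing: for $k<N$,
$$p_{(k)}\ \ge\ g_k(p):=p_{(k)}\big(1-p_{(k)}+p_{(k+1)}\big)\ \ge\ \sigma_k(p)\ \ge\ p_{(k+1)},\tag{4}$$
and one sets $g_N=0$.

**Lemma 1.** *Let $M=\mathcal M(p)$, $\sigma_k=\sigma_k(p)$ and $m_j=p_j(1-p_j)$.*

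*(a) We have $M\preceq2\,\mathrm{diag}(m)$, so $\sigma_k\le2m_{(k)}$. Also $\sum_{k\le r}m_{(k)}^s\le\sum_{k\le r}\sigma_k^s$ for $s=1,2$.*

*(b) Every $u\in\mathcal C_r$ satisfies*
$$|(Mu)_j|\le2m_j,\qquad u^\top Mu\le2\sum_{k\le r}m_{(k)},\qquad\|Mu\|^2\le6\sum_{k\le r}\sigma_k^2 .$$

*Proof.* See Appendix A.

## 5 Matching bounds for the self-attention Jacobian

**Definition 3.** Let $B_{ij}=P_{ij}(1-P_{ij})$, and let $B_{S,T}$ be its submatrix with rows $S$ and columns $T$. Define
$$K_r(P)=\max_i\max_{|T|\le r}\sum_{j\in T}B_{ij},\qquad\Lambda_r(P)=\max_{|S|,|T|\le r}\|B_{S,T}\|,\qquad\Gamma_r=K_r+\Lambda_r .$$

The row term $K_r$ is at most $1$. The term $\Lambda_r$ is large when many queries divide their attention among the same keys. We also use the increasing function
$$\psi(x)=\sqrt{\frac{x}{1+\ln x}},\qquad x\ge1 .$$
For example, $\psi(1)=1$ and $\psi(64)<3.6$.

**Theorem 1.** *Every $r$-bounded head of head dimension $d$ satisfies*
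$$\|\mathcal J\|\le\|W\|\Big(\|P\|+6\,\psi(d_*)\,\|A\|\,\Gamma_r(P)\Big),\qquad d_*=\min\{d,N/r\}.$$

*Proof.* See Appendix B.

The difficulty is that all $N$ queries contribute to the key term, while $\Lambda_r$ sees only $r$ of them. The proof keeps the queries that align unusually well with a random direction. They carry a $1/d_*$ fraction of the total query weight on average, but account for a larger share of the key term.

**Theorem 2.** *Let $P$ be the attention map of an $r$-bounded head $(X,A,W)$ with dimensions $D$ and $d$, and let $a\ge2\|A\|$. There is an $r$-bounded head $(X',A',W')$ with dimensions $D+4$ and $d+1$, with the same attention map, and with $\|A'\|=a$ and $\|W'\|=1$, whose Jacobian satisfies*
$$\|\mathcal J'\|\ge\max\big\{\|P\|,\ a\,\Gamma_r(P)/8\big\}.$$

*Proof.* See Appendix C.

The two theorems immediately give our main result.

**Corollary 1.** *Under the assumptions of Theorem 2,*
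$$\tfrac19\big(\|P\|+a\Gamma_r(P)\big)\ \le\ L_{d+1}(P,r,a)\ \le\ \|P\|+6\,\psi\big(\min\{d+1,N/r\}\big)\,a\Gamma_r(P).$$

**Remark 1.** The tokens in Theorem 2 can be given norm exactly $1$. Append $\lceil N/r\rceil$ coordinates that the weights ignore, and let token $i$ fill its missing norm in coordinate $\lceil i/r\rceil$. Then $\|X'\|^2\le2r$, and $\|\mathcal J'\|$ is unchanged.

### 5.1 Is the dependence on the head dimension necessary?

It is, including the logarithm.

**Theorem 3.** *For every integer $n\ge3$, there is an $r$-bounded head with head dimension $n+1$, $r=2^n$, $N=nr$ and $\|W\|=1$, such that*
$$\Gamma_r(P)\le3,\qquad\|P\|\le\|A\|,\qquad\|\mathcal J\|\ge\psi(n)\|A\|/33 .$$

*Proof.* See Appendix D.

For this head $d_*=n$, and $\|\mathcal J\|$ exceeds $\|P\|+\|A\|\Gamma_r(P)$ by a factor of at least $\psi(d_*)/132$.

### 5.2 The optimal row-wise bound

Bound (2) examines each attention row separately, which makes it cheap to evaluate. We now optimize within that class. Put
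$$\bar\sigma_r(p)=\Big(\frac1r\sum_{k\le r}\sigma_k(p)^2\Big)^{1/2},\qquad F_r(P)=\max_{|S|\le r}\Big(\sum_{i\in S}\sum_{k\le r}\sigma_k(P_i)^2\Big)^{1/2}.$$

**Theorem 4.** *In every dimension, an $r$-bounded head satisfies $\|\mathcal J\|\le\|W\|(\|P\|+\|A\|H)$ for each of the following coefficients, with $t$ as in (2):*
$$\text{(i) }H=2K_r+\sqrt6\,F_r,\qquad\text{(ii) }H=5r\max_i\bar\sigma_r(P_i),\qquad\text{(iii) }H=\min\{t,1\}+\min\{t,\sqrt t\}.$$

**Corollary 2.** *Fix $N$ and $r$. Suppose that $\|\mathcal J\|\le\|W\|\big(G(P)+\|A\|H(P)\big)$ for all $r$-bounded heads, where $G$ and $H$ are finite. Then $H(P)\ge\Gamma_r(P)/8$ for every positive row-stochastic $P$. Moreover:*

*(a) If $H(P)=\max_if(P_i)$, then $f(p)\ge r\bar\sigma_r(p)/16$ for every positive probability vector $p$.*

*(b) If $H$ depends only on the sorted rows of $P$, then $H\ge\frac18\big(K_r+F_r/\sqrt{4+\ln r}\big)$.*

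*Proof.* See Appendix E for both statements.

So (ii) is optimal up to an absolute constant at every attention distribution. Coefficient (i) is optimal up to $O(\sqrt{1+\ln r})$ among all coefficients built from singular values, entropies or other symmetric statistics of the rows.

**Remark 2.** No eigenvalue computation is needed. We have $g_1\le2m_{(1)}\le2\sigma_1$, and (4) gives $g_k\le\sigma_{k-1}$ for $k\ge2$. Replacing each $\sigma_k$ by $g_k$ therefore increases $\bar\sigma_r$ and $F_r$ by a factor of at most $\sqrt5$.

### 5.3 Comparison with existing bounds

Coefficient (iii) is at most $2t$. It is also at most $1+\sqrt{N/2}$, because $t\le N/2$. Since $\|P\|\le\sqrt N$, the resulting bound is never larger than (2) or (3).

At $r=1$, Lemma 1 gives $\Gamma_1\ge\max_i\sigma_1(P_i)$. By Theorem 2, bound (2) is then optimal up to a constant. A larger improvement has to use more about the input than its spectral norm.

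At $r=N$ we have $d_*=1$. The optimal coefficient from the token radius alone is therefore, up to absolute constants and in every dimension,
$$\Gamma_N(P)=\max_i\big(1-\|P_i\|^2\big)+\|P\circ(1-P)\| .$$

The table compares orders of magnitude for $2\le k\le r$ and $\|X\|^2=r$. Maps with zero entries are understood as limits of positive maps. The coefficient in (3) has order $\sqrt N$ throughout.

| Attention map | Coefficient in (2) | $\Gamma_r(P)$ |
|---|---|---|
| Uniform within disjoint windows of $k$ tokens | $r/k$ | $1$ |
| All rows uniform on the same $k$ tokens | $r/k$ | $\sqrt{r/k}$ |
| Disjoint pairs, with $1-1/k$ on oneself and $1/k$ on the partner | $r/k$ | $1/k$ |
| All rows equal to $(1-1/k,\,1/k,\,0,\dots,0)$ | $r/k$ | $\sqrt r/k$ |
| Uniform on all tokens | $r/N$ | $r/N$ |

The first four maps have the same order of $\sigma_1$, but very different worst-case sensitivities.

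## 6 Sensitivity of the query and key gradients

Proposition 2 of [1] bounds the weight Jacobians with the factor $r^{3/2}\max_i\sigma_1(P_i)$. For the query weights, the optimal row-wise factor is $\sqrt r\,K_r$.

**Proposition 1.** *Every $r$-bounded head satisfies*
$$\Big\|\frac{\partial\,\mathrm{Attn}}{\partial W^Q}\Big\|\le\frac{\|W\|\,\|W^K\|}{\sqrt d}\,\sqrt r\,\min\{1,2K_r(P)\},$$
*and the same holds with $W^Q$ and $W^K$ exchanged. For every $r$ and every positive probability vector $p$, the displayed bound is attained within a factor $16$ by a head whose attention rows all equal $p$.*

*Proof.* See Appendix F.

Uniform attention alone does not make these gradients vanish. Take $N$ even, $D=d=1$, equally many tokens $+1$ and $-1$, $W^Q=0$ and $W^K=W=1$. Then $\sigma_1=1/N$, but $\partial\,\mathrm{Attn}_i/\partial W^Q=x_i$. This vector has norm $\sqrt N$, the largest value allowed by Proposition 1. The decay discussed in [1] thus needs an additional restriction on the tokens, such as the rank collapse studied in [8].

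## 7 What the JaSMin penalty guarantees

The basic JaSMin penalty of [1] reduces $\max_ig_1(P_i)$. The next result gives the order of the coefficient that this constraint guarantees.

**Proposition 2.** *Let $2\le k\le N$ be an integer and put $h=\min\{r/k,\sqrt{r/k}\}$. Every $r$-bounded head with $\max_ig_1(P_i)\le1/k$ satisfies*
$$\|\mathcal J\|\le\|W\|\big(\|P\|+2h\|A\|\big).$$
*Conversely, let $a\ge4\max\{1,\sqrt{k/r}\}\ln(1+N/k)$. Some such head, with $D=6$, $d=2$, $\|A\|=a$ and $\|W\|=1$, has $\|\mathcal J\|\ge ah/32$.*

*Proof.* See Appendix G.

To guarantee a bounded coefficient, the penalty must therefore bring $\max_i g_1(P_i)$ down to order $1/r$. Above that level, the worst case improves only with the square root of the penalized quantity.

## 8 Conclusion

For fixed head dimension, $\|P\|+a\Gamma_r(P)$ gives the order of the best Jacobian bound available from the attention map and the norms of the input and weights. This holds for every map, given one spare head dimension and a factor $2$ of slack in the query–key norm. The largest ratio between the best bound and this expression has order $\sqrt{d/\log d}$.

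We have not determined where each individual map lies in that range as $d$ grows. We also do not give an efficient algorithm for $\Lambda_r$ at intermediate $r$. All bounds in Theorem 4 are efficiently computable.

## A Proof of Lemma 1

We have $M_{jj}=m_j=\sum_{l\ne j}|M_{jl}|$. Hence $2\,\mathrm{diag}(m)-M$ is diagonally dominant with nonnegative diagonal, and so is positive semidefinite.

Consider the principal submatrix of $M$ on its $r$ largest diagonal entries. By Cauchy interlacing, its $k$-th eigenvalue lies in $[0,\sigma_k]$. Comparing traces and squared Frobenius norms proves the rest of (a).

For (b), the absolute row sums of $M$ equal $2m_j$, which gives the first inequality. The second follows from $u^\top Mu\le2\sum_jm_ju_j^2$, since the weights $u_j^2$ lie in $[0,1]$ and sum to at most $r$.

For the third, let $T$ index the $r$ largest entries of $p$. Then
$$\sum_{j\in T}(Mu)_j^2\le4\sum_{j\in T}m_j^2\le4\sum_{k\le r}\sigma_k^2 .$$
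Put $\bar u=p^\top u$, so that $(Mu)_j=p_j(u_j-\bar u)$. For $j\notin T$, (4) gives $p_j\le\sigma_r$. Therefore
$$\sum_{j\notin T}(Mu)_j^2\le\sigma_r\sum_jp_j(u_j-\bar u)^2=\sigma_r\,u^\top Mu\le2\sigma_r\sum_{k\le r}\sigma_k\le2\sum_{k\le r}\sigma_k^2 .\qquad\square$$

## B Proof of Theorem 1

Write $K=K_r(P)$, $\Lambda=\Lambda_r(P)$ and $\psi=\psi(d_*)$. We first pass from submatrices to weighted sums.

**Lemma 2.** *Let $\omega\in[0,1]^N$, $\nu=1+\|\omega\|_1/r$ and $y\in\mathbb R_{\ge0}^N$.*

*(a) If $y$ has at most $r$ nonzero entries, then $\sum_i\omega_i(By)_i^2\le\nu\Lambda^2\|y\|^2$.*

*(b) In general, $\omega^\top By\le\nu\Lambda\big(\sqrt r\,\|y\|+\|y\|_1\big)$.*

*Proof.* Let $f\in\mathbb R^N_{\ge0}$, and let $F$ be the sum of its $r$ largest entries. All other entries are at most $F/r$, so $\omega^\top f\le\nu F$. Taking $f_i=(By)_i^2$ proves (a).

For (b), take $f=By$. Partition the coordinates of $y$, in decreasing order, into blocks $T_1,T_2,\dots$ of size $r$, with the last possibly shorter. Then $\|y_{T_{l+1}}\|\le\|y_{T_l}\|_1/\sqrt r$. For $|S|=r$, it follows that
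$$\sum_{i\in S}(By)_i\le\sqrt r\,\Lambda\sum_l\|y_{T_l}\|\le\Lambda\big(\sqrt r\,\|y\|+\|y\|_1\big).\qquad\square$$

**Step 1: reduction to the key term.** Let $\|\Delta\|_F=1$ and factor $\|W\|$ out of (1). The value term has Frobenius norm at most $\|P\|$. By Lemma 1(b), $\|X^\top M_iX\|\le2K$, so the query term has norm at most $2K\|A\|$.

We may assume $A\ne0$. Put $q_i=A^\top x_i/\|A\|$, and let $Q$ have rows $q_i$. Since $Q$ has rank at most $d$,
$$\|q_i\|\le1,\qquad\|Q\|^2\le r,\qquad\|Q\|_F^2\le\min\{rd,N\}=rd_* .\tag{5}$$
The key term has norm $\|A\|\,\Phi(\Delta)$, where $\Phi$ is the seminorm
$$\Phi(\Delta)=\Big(\sum_i\|X^\top M_i\Delta q_i\|^2\Big)^{1/2}.$$

Let $T$ index the $r$ longest rows of $\Delta$. Write $\Delta=\Delta'+\Delta''$, where $\Delta'$ keeps exactly those rows. Then $\|\delta_j\|^2\le1/r$ for $j\notin T$.

**Step 2: random weights.** Let $\xi\sim\mathcal N(0,1)$, and choose $\theta\ge0$ with $\Pr(|\xi|\ge\theta)=1/d_*$. Draw $\zeta\sim\mathcal N(0,I_D)$ and set
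$$\omega_i=\|q_i\|^2\,\mathbf 1\{|\langle\zeta,q_i\rangle|\ge\theta\|q_i\|\},\qquad\nu=1+\|\omega\|_1/r .$$
We claim that, for every fixed $w\in\mathbb R^D$,
$$\langle q_i,w\rangle^2\le\psi^2\,\mathbb E\big[\omega_i\langle\zeta,w\rangle^2\big],\qquad\mathbb E\nu^2\le5 .\tag{6}$$

The first claim is trivial if $q_i=0$. Otherwise, split $w$ into components parallel and orthogonal to $q_i$. The orthogonal Gaussian component is centered and independent of the parallel one. Hence
$$\mathbb E\big[\omega_i\langle\zeta,w\rangle^2\big]\ge\mu\langle q_i,w\rangle^2,\qquad\mu:=\mathbb E\big[\xi^2\mathbf 1\{|\xi|\ge\theta\}\big].$$
Let $\varphi$ be the Gaussian density and put $h(s)=\varphi(s)/\Pr(\xi\ge s)$. This function is increasing, because $1/h(s)=\int_0^\infty e^{-sv-v^2/2}\,dv$. Integration by parts gives
$$\mu d_*=1+\theta h(\theta)\ge1+\int_0^\theta h(s)\,ds=1+\ln d_* .$$
Thus $\mu\ge\psi^{-2}$, as required.

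For the second claim, (5) gives $\mathbb E\|\omega\|_1=\|Q\|_F^2/d_*\le r$. Let $f$ be an even square-integrable function with orthonormal Hermite coefficients $\hat f_k$. For jointly Gaussian standard variables $\xi,\xi'$ with correlation $\rho$,
$$\mathrm{Cov}\big(f(\xi),f(\xi')\big)=\sum_{k\ge2,\ k\text{ even}}\hat f_k^2\rho^k\le\rho^2\,\mathrm{Var}f(\xi).$$
Applying this to $f(s)=\mathbf 1\{|s|\ge\theta\}$ gives $\mathrm{Cov}(\omega_i,\omega_l)\le\langle q_i,q_l\rangle^2/d_*$. Consequently
$$\mathrm{Var}\|\omega\|_1\le\|QQ^\top\|_F^2/d_*\le\|Q\|^2\|Q\|_F^2/d_*\le r^2 .$$
So $\mathbb E\nu\le2$ and $\mathrm{Var}\,\nu\le1$, which proves (6). We will also use
$$\mathbb E\|\Delta\zeta\|^4=\|\Delta\|_F^4+2\|\Delta^\top\Delta\|_F^2\le3 .\tag{7}$$

**Step 3: the long rows.** For each $i$, choose $u_i\in\mathcal C_r$, of the form $Xe$ with $\|e\|=1$, such that
$$\|X^\top M_i\Delta'q_i\|=u_i^\top M_i\Delta'q_i=\langle q_i,w_i\rangle,\qquad w_i:=\sum_{j\in T}(M_iu_i)_j\,\delta_j .$$
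These vectors do not depend on $\zeta$. Put $y_j=|\langle\zeta,\delta_j\rangle|\mathbf 1\{j\in T\}$. Lemma 1(b) gives $|\langle\zeta,w_i\rangle|\le2(By)_i$. By (6), Lemma 2(a), Cauchy–Schwarz and (7),
$$\Phi(\Delta')^2\le4\psi^2\,\mathbb E\sum_i\omega_i(By)_i^2\le4\psi^2\Lambda^2\,\mathbb E\big[\nu\|\Delta\zeta\|^2\big]\le4\sqrt{15}\,\psi^2\Lambda^2 .$$
Hence $\Phi(\Delta')\le4\psi\Lambda$.

**Step 4: the short rows.** For any $z\in\mathbb R^N$, Lemma 1 gives
$$\|X^\top M_iz\|^2\le\|X^\top M_iX\|\;z^\top M_iz\le4K\sum_jB_{ij}z_j^2 .$$
Now put $y_j=\langle\zeta,\delta_j\rangle^2\mathbf 1\{j\notin T\}$. Then $r\,\mathbb E\|y\|^2=3r\sum_{j\notin T}\|\delta_j\|^4\le3$, and $\mathbb E\|y\|_1^2\le3$ by (7). Using (6), Lemma 2(b) and Cauchy–Schwarz,
$$\begin{aligned}\Phi(\Delta'')^2&\le4K\sum_i\sum_{j\notin T}B_{ij}\langle q_i,\delta_j\rangle^2\le4K\psi^2\,\mathbb E[\omega^\top By]\\&\le4K\Lambda\psi^2\,\mathbb E\big[\nu(\sqrt r\|y\|+\|y\|_1)\big]\le8\sqrt{15}\,K\Lambda\psi^2 .\end{aligned}$$
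Since $8\sqrt{15}\,K\Lambda\le32K\Lambda\le(4K+2\Lambda)^2$, we get $\Phi(\Delta'')\le\psi(4K+2\Lambda)$.

The query and key terms together are therefore at most
$$\|A\|\big(2K+\psi(4K+6\Lambda)\big)\le6\psi\|A\|(K+\Lambda).\qquad\square$$

## C Proof of Theorem 2

Let $S$ and $T$ be sets of size at most $r$. Let $s$ be the indicator vector of $S$, and let $v$ have entries $\pm1$ on $T$ and $0$ elsewhere. Define
$$x_i'=\big(x_i/\sqrt2,\ s_i/2,\ v_i/2,\ 0,\ 0\big).$$
These tokens have norm at most $1$, and
$$\|X'\|^2=\big\|\tfrac12XX^\top+\tfrac14ss^\top+\tfrac14vv^\top\big\|\le r .$$

Denote the four new coordinate vectors by $e_1,\dots,e_4$, and extend $A$ by zeros. Let $W'$ have columns $e_2$ and $e_4$, followed by zero columns. We take $A'$ to be one of
$$A_{\rm qry}=2A+a\,e_3e_2^\top,\qquad A_{\rm key}=2A+a\,e_1e_3^\top .$$
Both have norm $a$ and rank at most $d+1$. Since $X'e_3=0$, both give the score matrix $XAX^\top$, and hence the attention map $P$.

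**Values.** For $\Delta=ye_4^\top$, the query and key terms vanish, and the second output column changes by $Py$. So $\|\mathcal J'\|\ge\|P\|$ for either choice of $A'$.

**Queries.** Use $A_{\rm qry}$, and let $i$ and $T$ attain $K_r$. Perturb only token $i$, in direction $e_3$. The value and key terms vanish, and the first output coordinate of token $i$ changes by $\frac a4v^\top M_iv$. For independent uniform signs on $T$, we have $\mathbb E\,v^\top M_iv=K_r$. Some choice of signs therefore gives $\|\mathcal J'\|\ge aK_r/4$.

**Keys.** Use $A_{\rm key}$, and let $S$ and $T$ attain $\Lambda_r$. Choose a unit vector $y$ supported on $T$ with $\|(By)_S\|=\Lambda_r$. Put $\delta_j=v_jy_je_3$, so that $\|\Delta\|_F=1$. The value and query terms vanish, and the first output coordinate of token $i$ changes by
$$\frac a4\,s_i\sum_{j,l}v_l(M_i)_{lj}v_jy_j .$$
Its mean over independent signs is $\frac a4s_i(By)_i$. By convexity of the norm, some choice of signs gives $\|\mathcal J'\|\ge a\Lambda_r/4$.

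The better of the two constructions has $\|\mathcal J'\|\ge\frac a4\max\{K_r,\Lambda_r\}\ge a\Gamma_r/8$. $\square$

## D Proof of Theorem 3

Put $\eta=(2\ln n)^{-1/2}$ and $\tau=\mathrm{artanh}\,\eta$. Then $\eta^2<1/2$ and $\tau\ge\eta$.

**The head.** Index the tokens by $(x,c)\in\{\pm1\}^n\times\{1,\dots,n\}$, and write $\chi(x)=\prod_kx_k$. Token $(x,c)$ consists of five blocks:
$$\frac1{\sqrt5}\Big(\frac x{\sqrt n},\ \ \frac1{\sqrt n},\ \ \frac x{\sqrt n},\ \ \mathbf 1\{c=1\},\ \ \chi(x)\mathbf 1\{c=1\}\Big).$$
Before division by $\sqrt5$, each block has rows of norm at most $1$ and squared spectral norm $2^n=r$. The input is therefore $r$-bounded.

Let $W$ read the fifth block. Let $A$ pair query block 1 with key block 3 by the matrix $5\tau nI_n$, and query block 2 with key block 4 by the scalar $5\sqrt n\ln n$. Its rank is $n+1$. Since
$$\frac{\sqrt n\ln n}{\tau n}\le\sqrt{\frac{2\ln^3n}{n}}\le\sqrt{\frac{54}{e^3}}<1.7,$$
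we have $5\tau n\le\|A\|\le8.5\,\tau n$.

The score of key $(y,c')$ for query $(x,c)$ is $\tau\langle x,y\rangle+\mathbf 1\{c'=1\}\ln n$. Hence
$$P_{(x,c),(y,c')}=U(x,y)\,w_{c'},\qquad U(x,y)=\prod_k\frac{1+\eta x_ky_k}2,\qquad w=\frac{(n,1,\dots,1)}{2n-1}.$$
The matrix $U$ is doubly stochastic, so $\|P\|=\sqrt n\,\|w\|\le\sqrt n\le\tau n\le\|A\|$.

**Its submatrices are small.** We use the Bonami hypercontractive inequality [12, Chapter 9]. For the uniform measure on the cube, $\ell\ge1$ and $\eta^2\le1/(2\ell-1)$, it states that every real function $F$ satisfies
$$\big(\mathbb E|UF|^{2\ell}\big)^{1/\ell}\le\mathbb EF^2 .$$
It applies with $\ell=\ln n>1$.

Let $|S|\le r$, and let $s(x)$ count the $c$ with $(x,c)\in S$. Then $0\le s\le n$ and $\mathbb Es\le1$. For a unit vector $f\in\mathbb R^N$, put $F(y)=\sum_cw_cf(y,c)$. Since $\|w\|\le1$, we have $r\,\mathbb EF^2\le1$. With $\ell'$ conjugate to $\ell$, Hölder's inequality gives
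$$\|(Pf)_S\|^2=r\,\mathbb E\big[s\,(UF)^2\big]\le r\,(\mathbb Es^{\ell'})^{1/\ell'}\big(\mathbb E|UF|^{2\ell}\big)^{1/\ell}\le n^{1/\ell}=e .$$
As $0\le B\le P$ entrywise, $\Lambda_r\le\sqrt e$. Thus $\Gamma_r\le1+\sqrt e<3$.

**Its Jacobian is large.** Perturb block 3 of each token $(y,1)$ by $\chi(y)y/\sqrt{nr}$. This perturbation has Frobenius norm $1$, and only the key term of (1) is nonzero. For query $(x,c)$, that term is the covariance, under its attention row, of the values and the score derivatives. These are, respectively,
$$\frac{\chi(y)\mathbf 1\{c'=1\}}{\sqrt5}\qquad\text{and}\qquad\frac{\sqrt5\,\tau}{\sqrt r}\,\chi(y)\langle x,y\rangle\mathbf 1\{c'=1\}.$$
Under $U(x,\cdot)$, the coordinates $y_k$ are independent with means $\eta x_k$. Therefore
$$\mathbb E\langle x,y\rangle=n\eta,\qquad\mathbb E\chi(y)=\eta^n\chi(x),\qquad\mathbb E\big[\chi(y)\langle x,y\rangle\big]=n\eta^{n-1}\chi(x).$$
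Using $1/2\le w_1\le1$ and $\eta^{2n-2}\le1/4$, the covariance equals
$$\frac{\tau n\eta}{\sqrt r}\,w_1\big(1-w_1\eta^{2n-2}\big)\ge\frac38\cdot\frac{\tau n\eta}{\sqrt r}.$$
This holds for all $N=nr$ queries, so
$$\|\mathcal J\|\ge\frac38\,\tau n\sqrt{\frac n{2\ln n}}\ge\frac{3\|A\|}{68\sqrt2}\sqrt{\frac n{\ln n}}\ge\frac{\psi(n)\|A\|}{33}.\qquad\square$$

## E Proofs of Theorem 4 and Corollary 2

**Theorem 4.** Use the notation of Step 1 in Appendix B, and put $c_i=\|\Delta q_i\|^2$. Then
$$0\le c_i\le1,\qquad\sum_ic_i\le\|X\|^2\le r,\qquad\Phi(\Delta)^2\le\sum_ic_i\|M_iX\|^2 .$$
Lemma 1(b) gives $\|M_iX\|^2\le6\sum_{k\le r}\sigma_k(P_i)^2$. Hence $\Phi(\Delta)^2\le6F_r^2$, which proves (i).

Both $K_r$ and $F_r$ are at most $r\max_i\bar\sigma_r(P_i)$. For $K_r$ this follows from Lemma 1(a) and Cauchy–Schwarz. Since $2+\sqrt6<5$, (ii) follows.

For (iii), a random variable in $[-1,1]$ has variance at most $1$. Thus $\|X^\top M_iX\|\le\min\{t,1\}$, which bounds the query term. Also $\|M_iX\|^2\le\sigma_1(P_i)\min\{t,1\}$, so $\Phi(\Delta)^2\le t\min\{t,1\}$. $\square$

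**Corollary 2.** Every positive row-stochastic $P$ is the attention map of an $r$-bounded head: take $X=I_N$ and $A_{ij}=\ln P_{ij}$. Applying Theorem 2 and letting $a\to\infty$ gives $H(P)\ge\Gamma_r(P)/8$.

For (a), let every row equal $p$. By Lemma 1(a),
$$\Lambda_r=\sqrt r\Big(\sum_{k\le r}m_{(k)}^2\Big)^{1/2}\ge\frac{r\bar\sigma_r(p)}2 .$$

For (b), sort each row in decreasing order. This preserves $H$, $K_r$ and $F_r$. The rows of $B$ are then nonincreasing too, because
$$p_j(1-p_j)-p_l(1-p_l)=(p_j-p_l)(1-p_j-p_l).$$
Define $y\in\mathbb R^r$ by $y_k=\sqrt k-\sqrt{k-1}$. For $k\ge2$, Cauchy–Schwarz gives $y_k^2\le\int_{k-1}^k\frac{ds}{4s}$. Hence $\|y\|^2\le1+\frac14\ln r$.

For $b_1\ge\dots\ge b_r\ge b_{r+1}:=0$, write $b$ as a nonnegative combination of indicators of initial segments. The triangle inequality gives
$$\|b\|\le\sum_{k\le r}(b_k-b_{k+1})\sqrt k=\langle b,y\rangle .$$
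Apply this to the first $r$ entries of each row of $B$ indexed by a set $S$ attaining $F_r$. Together with $\sigma_k\le2m_{(k)}$, it gives $\Lambda_r\|y\|\ge F_r/2$. Therefore $\Lambda_r\ge F_r/\sqrt{4+\ln r}$. $\square$

## F Proof of Proposition 1

Let $\|E\|_F=1$. Perturbing $W^Q$ or $W^K$ in direction $E$ changes output $i$ by, respectively,
$$d^{-1/2}\,W^\top X^\top M_iX\,W^KE^\top x_i\qquad\text{or}\qquad d^{-1/2}\,W^\top X^\top M_iX\,E(W^Q)^\top x_i .$$
The upper bounds follow from $\|X^\top M_iX\|\le\min\{1,2K_r\}$ and from $\sum_i\|Zx_i\|^2\le r\|Z\|_F^2$, valid for any matrix $Z$.

For tightness, put $s_j=\ln p_j$. As in Appendix C, choose signs $v$ on $r$ coordinates with $v^\top\mathcal M(p)v\ge\sum_{k\le r}m_{(k)}$. Take $d=2$ and
$$x_i=\tfrac12\big(\sqrt{r/N},\ s_i/\|s\|,\ v_i\big),\qquad W^Q=[\lambda e_1,0],\qquad W^K=[e_2,e_3],\qquad W=[e_3,0].$$
This head is $r$-bounded. Choose $\lambda$ so that every score row equals $s$, making every attention row equal to $p$. In direction $E=[0,e_1]$, each output changes by $\sqrt{r/N}\,v^\top\mathcal M(p)v/(8\sqrt2)$. The total change has norm at least $\sqrt r\,K_r/(8\sqrt2)$, which is at least $1/16$ of the upper bound. $\square$

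## G Proof of Proposition 2

By (4), $t\le r/k$. The upper bound is then Theorem 4(iii).

For the converse, put $b=\min\{1,\sqrt{r/k}\}$ and consider the $r$-bounded head of head dimension $1$ given by
$$x_i=\tfrac1{\sqrt2}\big(\mathbf 1\{i\le r\},\ b\,\mathbf 1\{i\le k\}\big),\qquad A=\frac{2\ln(1+N/k)}{b}\,e_1e_2^\top .$$
Each of the first $r$ rows gives weight $\frac1{2k}+\frac1{2N}$ to each of the first $k$ tokens, and $\frac1{2N}$ to every other token. The remaining rows are uniform. All entries are at most $1/k$, so $\max_ig_1(P_i)\le1/k$.

For $i\le r$ and $j\le k$, we have $B_{ij}\ge1/(4k)$. Hence
$$\Lambda_r(P)\ge\frac{\sqrt{r\min\{r,k\}}}{4k}=\frac h4 .$$
The assumption on $a$ says exactly that $a\ge2\|A\|$. Theorem 2 now gives a head with the same attention map, dimensions $D=6$ and $d=2$, and $\|\mathcal J\|\ge ah/32$. $\square$
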